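# THE ADMISSIBLE MULTIPLIER STEP IN AUGMENTED LAGRANGIAN METHODS WITH AVERAGED GAUSS–SEIDEL SWEEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact minimization, the augmented Lagrangian method with penalty $\gamma$ admits every multiplier step $\rho\in(0,2\gamma)$. We determine the order of the loss when the minimization is replaced by a fixed number $k$ of Gauss–Seidel sweeps and the residuals are averaged, as proposed by Bergounioux and Kunisch. Over all two-block convex problems in Hilbert space with a saddle point and solvable block subproblems, the threshold for $\rho/\gamma$ lies between $2-C_0/k$ and $2-c_0/k$. The constants are absolute and are not optimized. No fixed number of sweeps and no fixed weighting of their residuals restores the whole range. The limit $2$ is due to convexity and fails for monotone operators. We apply the result to a variant of the Bergounioux–Kunisch algorithm for state constrained boundary control.

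**Key Words:** Augmented Lagrangian, Gauss–Seidel Splitting, Dual Step Length, State Constrained Optimal Control.

**AMS Subject Classification:** 49M29, 65K10, 90C25

## 1. Setting of the Problem.

Let $X,Z,H$ be real Hilbert spaces. For $p=(x,z)\in X\times Z$ we study

$$\min\ \Phi(p)=F(x)+G(z)\quad\text{subject to}\quad R(p)=B_1x-B_2z=0,\tag{$\mathcal P$}$$

where

- $F$ and $G$ are proper, convex and lower semicontinuous,
- $B_1:X\to H$ is continuous and affine, and $B_2:Z\to H$ is continuous and linear.

A *saddle point* is a pair $(p^\circ,\lambda^\circ)$ with $R(p^\circ)=0$ and $\Phi(p)+(\lambda^\circ,R(p))\ge\Phi(p^\circ)$ for all $p$. We then call $\lambda^\circ$ a multiplier. For $\gamma>0$ put

$$\mathcal L(p,\lambda)=\Phi(p)+(\lambda,R(p))+\frac\gamma2|R(p)|^2 .$$

Fix $k\ge1$, $\rho>0$, and real weights $w=(w_1,\dots,w_k)$ with sum one.

**Algorithm $\mathcal A_w$**

- Step 1. Choose $z_0\in Z$ and $\lambda_1\in H$, and set $n=1$.
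- Step 2. Put $z_n^0=z_{n-1}$. For $j=1,\dots,k$ take
$$x_n^j\in\operatorname{Argmin}_x\mathcal L((x,z_n^{j-1}),\lambda_n),\qquad z_n^j\in\operatorname{Argmin}_z\mathcal L((x_n^j,z),\lambda_n).$$
Write $p_n^j=(x_n^j,z_n^j)$ and $p_n=(x_n,z_n)=p_n^k$.
- Step 3. Put $\lambda_{n+1}=\lambda_n+\rho\sum_jw_jR(p_n^j)$, increase $n$ and return to Step 2.

We assume throughout that the minima in Step 2 are attained. This is not automatic [4], but it holds in Sections 4 and 5.

Call $\tau>0$ *admissible* for $w$ if $R(p_n)\to0$ in every run with $\rho=\tau\gamma$, for every problem that has a saddle point. Let $(0,\tau(w))$ be the largest open interval starting at $0$ that consists of admissible numbers. We write $\tau_k$ for $\tau(w)$ in the *averaged* case $w_j=1/k$. Our main result is the following.

**THEOREM 1.1.** *There are absolute constants $c_0,C_0>0$ such that*

$$2-\frac{C_0}k\ \le\ \tau_k\ \le\ 2-\frac{c_0}k\qquad\text{for all }k\ge1 .$$

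*Moreover, $\tau(w)<2$ for every $k\ge1$ and every choice of weights $w$.*

The lower bound is Theorem 3.1, which also gives convergence of the costs and the multipliers. The upper bounds follow from Theorems 4.1 and 4.2.

The two classical cases are analysed in [7]. Exact minimization in $(x,z)$ allows $\rho<2\gamma$. A single sweep, which is the alternating direction method, allows $\rho<\frac{1+\sqrt5}2\gamma$. Glowinski asked whether this loss is real [9]. For one sweep the whole range is available if one function is linear [8], if both are quadratic [15], and for certain composite problems [3]. Limits of the classical proof are examined in [12]. The relaxed method of [5], whose parameter ranges over $(0,2)$, is a different algorithm.

Several sweeps per multiplier update are used, for instance, in [10]. The averaged update comes from Bergounioux and Kunisch [2]. For a state constrained control problem they prove convergence when the step for the coupling constraint is at most $\gamma$, whatever the number of sweeps. They also report a convergent run with eleven sweeps and step $2\gamma$. This raises the question of how the range depends on $k$.

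For $k=1$, Theorem 1.1 says that the loss in Glowinski's question is real. We claim no priority for this much studied special case. Our subject is the dependence on $k$, for which we know of no earlier problem-independent bound that tends to $2$. Such a bound does not follow from the theory of inexact multiplier methods [5, 6], because a fixed number of sweeps guarantees no relative accuracy in the inner problem. Nor does it follow from monotonicity of the subdifferentials, on which the proofs in [2, 7] rest (Proposition 4.1).

We use several ideas from earlier work. The estimates for one inner loop follow the pattern of [1, 13]. Combining convexity inequalities between distant iterates is the principle of [14, 16]. Cycles built on roots of unity were used for the heavy-ball method in [11].

## 2. Estimates for the Inner Loop.

Dividing $F,G,\lambda_n,\rho$ by $\gamma$, we may assume $\gamma=1$ in the proofs. In Sections 2 and 3 we take $w_j=1/k$, $k\ge3$ and $0<\rho<2$. The letter $C$ denotes absolute constants. Put

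$$r_n^j=R(p_n^j),\qquad d_n^j=B_2(z_n^j-z_n^{j-1}),\qquad L_n=\mathcal L(\cdot,\lambda_n),\qquad \ell_n=L_n(p_n).$$

With $h=k^{-1/2}$ and $\varepsilon=1-\rho/2$, we attach the following quantities to the $n$-th loop:

$$r_n=\frac1k\sum_jr_n^j,\qquad s_n=r_n^k,\qquad e_n=s_n-r_n,$$

$$\zeta_n=hB_2z_n,\qquad \Delta_n=\zeta_n-\zeta_{n-1},\qquad v_n=d_n^k/h,$$

$$\sigma_n=\frac1k\sum_j|r_n^j-r_n|^2,\qquad T_n=\frac1{4k}\sum_{j=2}^kj(j-1)|r_n^j-r_n^{j-1}|^2 .$$

Thus $\lambda_{n+1}=\lambda_n+\rho r_n$, and the mean of the $d_n^j$ is $h\Delta_n$. The optimality conditions of Step 2 are

$$\begin{aligned}F(x)&\ge F(x_n^j)+(a_n^j,B_1x-B_1x_n^j),&a_n^j&=-\lambda_n-r_n^j-d_n^j,\\ G(z)&\ge G(z_n^j)+(b_n^j,B_2z-B_2z_n^j),&b_n^j&=\lambda_n+r_n^j,\end{aligned}\tag{2.1}$$

for all $x$ and $z$.

**PROPOSITION 2.1.** *For every $p=(x,z)$,*

$$L_n(p_n^j)-L_n(p)\le\tfrac12|B_2(z-z_n^{j-1})|^2-\tfrac12|B_2(z-z_n^j)|^2-\tfrac12|r_n^j+d_n^j-R(p)|^2 .\tag{2.2}$$

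*Consequently, with $\zeta=hB_2z$,*

$$\frac1k\sum_jL_n(p_n^j)-L_n(p)\le\tfrac12|\zeta-\zeta_{n-1}|^2-\tfrac12|\zeta-\zeta_n|^2-\tfrac12|r_n+h\Delta_n-R(p)|^2 .\tag{2.3}$$

*Proof.-* Add the inequalities (2.1) and use $B_1x-B_1x_n^j=B_2(z-z_n^j)+R(p)-r_n^j$. This gives

$$L_n(p)-L_n(p_n^j)\ge\tfrac12|R(p)-r_n^j|^2-(d_n^j,R(p)-r_n^j)-(d_n^j,B_2(z-z_n^j)).$$

Completing the squares yields (2.2). Averaging over $j$ and applying Jensen's inequality yields (2.3). ∎

**PROPOSITION 2.2.** *For every $n\ge1$,*

$$\frac1k\sum_jL_n(p_n^j)\ge\ell_n+\tfrac12(1-h^2)|v_n|^2+T_n,\tag{2.4}$$

$$|e_n|^2\le2\sigma_n+4\sqrt{\sigma_nT_n}.\tag{2.5}$$

*Proof.-* Omit the index $n$ and put $t^j=r^j-r^{j-1}$ for $2\le j\le k$. Then $B_1x^j-B_1x^{j-1}=t^j+d^j$. Testing (2.1) for sweeps $j-1$ and $j$ against each other gives

$$(d^{j-1}-t^j-d^j,\ t^j+d^j)\ge0,\qquad(t^j,d^j)\ge0 .$$

Hence $|d^{j-1}|^2\ge|t^j+d^j|^2\ge|t^j|^2+|d^j|^2$. By (2.2) with $p=p^{j-1}$,

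$$L(p^{j-1})-L(p^j)\ge\tfrac12|d^j|^2+\tfrac12|t^j+d^j|^2\ge|d^k|^2+\tfrac12\sum_{i=j}^k|t^i|^2 .$$

Multiply by $(j-1)/k$ and sum over $j$ to obtain (2.4).

Next put $e^j=r^j-r$. Since $|e^j|^2-|e^{j-1}|^2\le2|e^j||t^j|$, the Cauchy–Schwarz inequality gives

$$k(k+1)|e^k|^2=\sum_{j=1}^k2j|e^j|^2+\sum_{j=2}^kj(j-1)\big(|e^j|^2-|e^{j-1}|^2\big)\le2k^2\sigma+4k^2\sqrt{\sigma T}.$$

This proves (2.5). ∎

State constraints need not have multipliers in a Hilbert space, so we allow approximate ones. A *reference triple* $(p^\circ,\lambda^\circ,\delta)$ consists of $p^\circ=(x^\circ,z^\circ)$ with $R(p^\circ)=0$ and $\Phi(p^\circ)<\infty$, a vector $\lambda^\circ\in H$, and a number $\delta\ge0$ such that

$$E(p):=\Phi(p)+(\lambda^\circ,R(p))-\Phi(p^\circ)+\delta\ge0\qquad\text{for all }p.$$

Saddle points correspond to $\delta=0$. Given such a triple, define

$$V_n=\frac{\gamma}{2k}|B_2(z_n-z^\circ)|^2+\frac1{2\rho}|\lambda_{n+1}-\lambda^\circ|^2,\qquad E_n=\frac1k\sum_jE(p_n^j),$$

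$$q_n=|r_n|^2+|e_n|^2+|\Delta_n|^2+|v_n|^2+\sigma_n .$$

**PROPOSITION 2.3.** *For every reference triple and every $n\ge1$,*

$$V_n-V_{n-1}+E_n+\varepsilon|r_n|^2+\tfrac12\sigma_n+\tfrac12h^2|\Delta_n|^2+h(\Delta_n,r_n)\le\delta,\tag{2.6}$$

$$q_n+V_n\le C(V_{n-1}+\delta).\tag{2.7}$$

*Proof.-* Let $\zeta^\circ=hB_2z^\circ$. For $p=p^\circ$, inequality (2.3) reads

$$E_n+(\lambda_n-\lambda^\circ,r_n)+\tfrac12(|r_n|^2+\sigma_n)+\tfrac12|r_n+h\Delta_n|^2+\tfrac12|\zeta_n-\zeta^\circ|^2\le\tfrac12|\zeta_{n-1}-\zeta^\circ|^2+\delta .\tag{2.8}$$

We obtain (2.6) by inserting

$$(\lambda_n-\lambda^\circ,r_n)=\frac{|\lambda_{n+1}-\lambda^\circ|^2-|\lambda_n-\lambda^\circ|^2}{2\rho}-\frac\rho2|r_n|^2 .$$

Since $|\lambda_n-\lambda^\circ|^2\le4V_{n-1}$, inequality (2.8) also bounds $|r_n|^2$, $\sigma_n$ and $|\zeta_n-\zeta^\circ|^2$ by $C(V_{n-1}+\delta)$. The same bound follows for $|\Delta_n|^2$ and $V_n$. Finally, (2.3), (2.4) and $E(p_n)\ge0$ give

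$$(\lambda_n-\lambda^\circ,s_n)+\tfrac12|s_n|^2+\tfrac12(1-h^2)|v_n|^2\le V_{n-1}+\delta .$$

This bounds $s_n$, $v_n$ and hence $e_n$. ∎

## 3. Convergence for Large Steps.

The quadratic form in (2.6) is nonnegative exactly when $\rho\le1$, which is the range obtained in [2]. For larger $\rho$ we must control the term $h(\Delta_n,r_n)$. In Section 3.2 we reduce it to a term containing $\Delta_{n+1}-\Delta_n$. The main work is to estimate this difference.

### 3.1. Comparison of Different Loops.

In the next lemma, $|\Delta_n|^2$ carries the factor $h^2=1/k$ on the right, whereas the differences on the left do not.

**LEMMA 3.1.** *There is an absolute constant $C_1$ such that, for every reference triple and every $N\ge1$,*

$$\sum_{n=1}^N\big(|\Delta_{n+1}-\Delta_n|^2+|e_n|^2\big)\le C_1\Big[\sum_{n=1}^N\big(\sigma_n+(\varepsilon+h^2)|r_n|^2+h^2|\Delta_n|^2\big)+V_0+V_N+\delta\Big].$$

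*Proof.-* **Two families of inequalities.** We test the $n$-th loop against $p=p_{n+m}$. Note that

$$L_n(p_{n+m})=\ell_{n+m}+(\lambda_n-\lambda_{n+m},s_{n+m}).$$

Inequality (2.2) with $j=k$, and then (2.3) with (2.4), give

$$\ell_n-\ell_{n+m}\le I_m(n),\qquad \ell_n-\ell_{n+m}+T_n\le J_m(n),\tag{3.1}$$

where

$$\begin{aligned}I_m(n)={}&(\lambda_n-\lambda_{n+m},s_{n+m})-\tfrac12|s_{n+m}-s_n|^2+(v_n,\zeta_{n+m}-\zeta_n)+h(v_n,s_{n+m}-s_n),\\ J_m(n)={}&(\lambda_n-\lambda_{n+m},s_{n+m})-\tfrac12|s_{n+m}-r_n|^2+(\Delta_n,\zeta_{n+m}-\zeta_n)\\&+\tfrac12(1-h^2)(|\Delta_n|^2-|v_n|^2)+h(\Delta_n,s_{n+m}-r_n).\end{aligned}$$

Differences of $\lambda$ are sums of terms $\pm\rho r_i$, and differences of $\zeta$ are sums of terms $\pm\Delta_i$. Thus $I_m$ and $J_m$ are quadratic forms in the vectors $r_i,e_i,\Delta_i,v_i$. In particular, $I_1$ and $I_{-1}$ give

$$|\ell_{n+1}-\ell_n|\le C(q_n+q_{n+1}).\tag{3.2}$$

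**Choice of weights.** Put $Q_n=\sum_m\big(\alpha_mI_m(n)+\beta_mJ_m(n)\big)$ with the following weights.

| $m$ | $-4$ | $-3$ | $-2$ | $-1$ | $1$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|---|---|---|---|
| $\alpha_m$ | 0 | 0 | 0 | 0 | 0 | 12 | 0 | 12 |
| $\beta_m$ | 12 | 8 | 18 | 9 | 13 | 4 | 8 | 0 |

They satisfy

$$\sum_m\beta_m=72,\qquad\sum_mm(\alpha_m+\beta_m)=0,\qquad\alpha_m=0\ \text{ for odd }m.\tag{3.3}$$

By (3.1),

$$\sum_m(\alpha_m+\beta_m)(\ell_n-\ell_{n+m})+72T_n\le Q_n .\tag{3.4}$$

We calculate modulo telescoping terms. Write $U_n\preceq U_n'$ if

$$U_n-U_n'\le\Theta_n-\Theta_{n+1}\quad(n>M),\qquad|\Theta_n|\le C\sum_{|i-n|\le M}q_i,$$

for some sequence $\Theta$ and an absolute integer $M$. Write $\simeq$ if equality holds in the first relation. Shifting both indices in a scalar product of the vectors $r_i,e_i,\Delta_i,v_i$ by the same bounded amount preserves it up to $\simeq$.

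The sum in (3.4) is a combination of increments of $\ell$ whose coefficients add up to zero, by (3.3). By (3.2) it is therefore $\simeq0$, and

$$72T_n\preceq Q_n .\tag{3.5}$$

**The principal part.** Let $Q_n^0$ be the quadratic form obtained by putting $\rho=2$ and $h=0$ in the coefficients of $Q_n$. We examine its terms in three groups.

(a) *Terms in $\Delta$ and $v$.* Put $D_i=(\Delta_n,\Delta_{n+i})$ and

$$v_n^*=\tfrac16(2\Delta_{n+1}+2\Delta_{n+2}+\Delta_{n+3}+\Delta_{n+4}).$$

The terms containing $v_n$ are

$$72(v_n,v_n^*)-36|v_n|^2\simeq-36|v_n-v_n^*|^2+10D_0+14D_1+8D_2+4D_3 .$$

For $m>0$, the remaining contribution of $J_m$ is $\frac12D_0+D_1+\dots+D_m$. That of $J_{-m}$ is $\simeq-\frac12D_0-D_1-\dots-D_{m-1}$. Their weighted sum is $-11D_0-13D_1-8D_2-4D_3$. Since $D_1-D_0\simeq-\frac12|\Delta_{n+1}-\Delta_n|^2$, this group is

$$\simeq-36|v_n-v_n^*|^2-\tfrac12|\Delta_{n+1}-\Delta_n|^2 .$$

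(b) *Terms in $r$ alone.* Put $K_i=(r_n,r_{n+i})$. For $m>0$, the contribution of $I_{\pm m}$ or $J_{\pm m}$ is

$$\simeq\mp(K_0+2K_1+\dots+2K_{m-1}+K_m).$$

The lags $3$ and $4$ cancel, and there remains

$$-4(K_0+K_1)+2(K_0+2K_1+K_2)\simeq-|r_{n+2}-r_n|^2 .$$

(c) *Terms containing $e$.* Those quadratic in $e$ are nonpositive. Those linear in $e$ are $\simeq(e_n,\pi_n)$, where

$$\pi_n=\sum_m(\alpha_m+\beta_m)\,[\lambda_{n-m}-\lambda_n+r_{n-m}-r_n]+\sum_m\alpha_m[r_{n+m}-r_n]$$

and the differences of $\lambda$ are expanded with $\rho=2$. Thus $\pi=P(S)r$, where $S$ is the shift and $P$ is a fixed Laurent polynomial.

For a constant sequence $r$ we have $\pi=0$, by the second relation in (3.3). For an alternating sequence $r$, the sum $\lambda_n+r_n$ is constant, so the first brackets vanish. The second sum vanishes too, by the third relation in (3.3). Hence $P(1)=P(-1)=0$, and $S^2-1$ divides $P(S)$. Young's inequality now gives

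$$(e_n,\pi_n)\preceq|r_{n+2}-r_n|^2+C|e_n|^2 .$$

Adding the three groups, we find

$$Q_n^0\preceq-36|v_n-v_n^*|^2-\tfrac12|\Delta_{n+1}-\Delta_n|^2+C|e_n|^2 .\tag{3.6}$$

**The remainder.** The difference $Q_n-Q_n^0$ has three parts.

The part with the factor $\rho-2$ is bilinear in $r$ and $s$. It is $\preceq C(\varepsilon|r_n|^2+|e_n|^2)$.

The part with the factor $h^2$ is $36h^2(|v_n|^2-|\Delta_n|^2)$. As $h^2\le\frac13$, it is $\preceq24|v_n-v_n^*|^2+Ch^2|\Delta_n|^2$.

In the part with the factor $h$, substitute $s=r+e$ and $v=v^*+(v-v^*)$. Products of $\Delta$ with $r$ then occur only in the form

$$h(\Delta_{n+i},r_{n+m}-r_n)\simeq h(\Delta_{n+i-m}-\Delta_{n+i},r_n).$$

By Young's inequality this part is therefore

$$\preceq\tfrac14|\Delta_{n+1}-\Delta_n|^2+|v_n-v_n^*|^2+C\big(|e_n|^2+h^2|r_n|^2+h^2|\Delta_n|^2\big).$$

Together with (3.5) and (3.6), these bounds yield

$$\tfrac14|\Delta_{n+1}-\Delta_n|^2+72T_n\preceq C_2\big(|e_n|^2+(\varepsilon+h^2)|r_n|^2+h^2|\Delta_n|^2\big)$$

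with an absolute constant $C_2$. By (2.5), $(C_2+1)|e_n|^2\le72T_n+C\sigma_n$. Hence

$$\tfrac14|\Delta_{n+1}-\Delta_n|^2+|e_n|^2\preceq C\big(\sigma_n+(\varepsilon+h^2)|r_n|^2+h^2|\Delta_n|^2\big).$$

**Summation.** Sum over $M+1\le n\le N+M$, and then replace this range by $1\le n\le N$. The telescoping terms and the change of range cost at most

$$C\sum_{i=1}^{2M+1}(q_i+q_{N+i}).$$

Applying (2.7) at most $2M+1$ times bounds this by $C(V_0+V_N+\delta)$. ∎

### 3.2. The Convergence Theorem.

**THEOREM 3.1.** *There is an absolute constant $C_0$ with the following property. Let $w_j=1/k$ and $0<\rho\le(2-C_0/k)\gamma$. Then, for every reference triple and every $N\ge1$,*

$$\tfrac12V_N+\sum_{n=1}^N\frac1k\sum_{j=1}^k\Big(E(p_n^j)+\frac{2\gamma-\rho}{12}|R(p_n^j)|^2\Big)\le2(V_0+N\delta).\tag{3.7}$$

*If $(\mathcal P)$ has a saddle point, then $\sum_n|R(p_n^j)|^2<\infty$ and $\Phi(p_n^j)\to\min(\mathcal P)$ for each $j$. In that case every weak cluster point of $(p_n)$ solves $(\mathcal P)$, and $(\lambda_n)$ converges weakly to a multiplier.*

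*Proof.-* Let $\gamma=1$. The assumption gives $h^2\le2\varepsilon/C_0<2/C_0$, so $k\ge3$ if $C_0\ge6$.

Testing the second line of (2.1) at the ends of two successive loops gives

$$(\rho r_n+s_{n+1}-s_n,\Delta_{n+1})\ge0 .$$

This is equivalent to

$$\rho(r_n,\Delta_n)\ge(s_n,\Delta_n)-(s_{n+1},\Delta_{n+1})+(s_n-\rho r_n,\Delta_{n+1}-\Delta_n).\tag{3.8}$$

In (2.6), split

$$h(\Delta_n,r_n)=\tfrac h2\rho(\Delta_n,r_n)+\varepsilon h(\Delta_n,r_n).$$

For the first part use (3.8) and $|s_n-\rho r_n|\le|r_n|+|e_n|$. The second part is at least $-\frac23\varepsilon|r_n|^2-\frac38h^2|\Delta_n|^2$. Put $Y=V_0+V_N+\delta$. Summing over $n$ and using (2.7) for the boundary terms, we obtain

$$\begin{aligned}V_N+\sum_{n=1}^N\Big(E_n&+\frac\varepsilon3|r_n|^2+\frac{\sigma_n}2+\frac{h^2}8|\Delta_n|^2\Big)\\&\le V_0+N\delta+ChY+\frac h2\sum_{n=1}^N(|r_n|+|e_n|)\,|\Delta_{n+1}-\Delta_n| .\end{aligned}$$

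Let $\eta=1/(16C_1)$ and suppose $h\le\eta$. Then the last term is at most

$$\eta\sum_{n=1}^N\big(|\Delta_{n+1}-\Delta_n|^2+|e_n|^2\big)+\frac{h^2}{8\eta}\sum_{n=1}^N|r_n|^2 .$$

Choose $C_0$ so large that

$$h\le\eta,\qquad Ch\le\frac7{16},\qquad\frac{\varepsilon+h^2}{16}+\frac{h^2}{8\eta}\le\frac\varepsilon6 .$$

Lemma 3.1 then gives

$$\tfrac12V_N+\sum_{n=1}^N\Big(E_n+\frac\varepsilon6|r_n|^2+\frac{\sigma_n}4+\frac{h^2}{16}|\Delta_n|^2\Big)\le2(V_0+N\delta).\tag{3.9}$$

Since $\frac1k\sum_j|r_n^j|^2=|r_n|^2+\sigma_n$, this proves (3.7).

Now let $\delta=0$. By (3.9), the sequences $(\zeta_n)$ and $(\lambda_n)$ are bounded, the sequences $(r_n^j)_n$ and $(\Delta_n)$ are square summable, and $E(p_n^j)\to0$. Hence $\Phi(p_n^j)\to\Phi(p^\circ)$. Weak lower semicontinuity gives the assertion on cluster points of $(p_n)$.

Let $\lambda'$ be a weak cluster point of $(\lambda_n)$. Passing to the limit in (2.3) gives $\Phi(p^\circ)\le\Phi(p)+(\lambda',R(p))$ for every $p$. So $\lambda'$ is a multiplier.

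For any multiplier $\lambda^\circ$, inequality (2.6) gives $V_n-V_{n-1}\le h|\Delta_n||r_n|$. The right side is summable, so $V_n$ converges. Apply this to two cluster points $\lambda',\lambda''$ and subtract. It follows that $(\lambda_n,\lambda'-\lambda'')$ converges, which forces $\lambda'=\lambda''$. ∎

**REMARK 3.1.** The constant $C_0$ produced by this proof is large. The theorem determines the order of the loss, but it gives no new admissible step for small $k$.

## 4. Examples of Nonconvergence.

In this section $\gamma=1$, the spaces $X=Z=H$ are finite dimensional, and $R(x,z)=x-z$. Step 2 then has unique solutions. Omitting $n$, they are characterized by

$$b^j:=\lambda+x^j-z^j\in\partial G(z^j),\qquad a^j:=z^{j-1}-z^j-b^j\in\partial F(x^j).\tag{4.1}$$

We prescribe periodic iterates first and then construct $F$ and $G$ to satisfy (4.1).

### 4.1. A Loss of Order $1/k$.

**THEOREM 4.1.** *There are $\kappa>0$ and a problem $(\mathcal P)$ in $\mathbb R^4$ with a saddle point such that the following holds for every $k\ge4$. The averaged algorithm with $\rho=2k/(k+\kappa)$ has an orbit of period two on which $R(p_n)\ne0$.*

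*Proof.-* Put

$$\xi^0=(15,7,3,1),\quad\xi^1=(7,3,1,0),\quad\xi^2=(3,1,0,0),\quad\xi^3=(1,0,0,0),$$

and $\xi^j=0$ for $j\ge4$. The even, strictly convex function $F_0(x)=\frac12|x|^2+\sum_i|x_i|$ satisfies $\xi^{j-1}-\xi^j\in\partial F_0(\xi^j)$ for all $j\ge1$.

Let $\lambda=-\xi^0/2$ and $z^j=\xi^j+\lambda$. Then $z^k=\lambda=-z^0$, and $z^1,\dots,z^4$ form a basis.

For $j=1,2,3$, define $\hat b^j$ by

$$(\hat b^j,z^j)=2,\qquad(\hat b^j,z^l)=-1\quad(1\le l\le3,\ l\ne j),\qquad(\hat b^j,z^4)=0 .$$

These three vectors have sum zero. Fix $\mu>0$ so small that

$$(\hat b^j-\mu\lambda,z^j)\ge|(\hat b^j-\mu\lambda,z^l)|\qquad(1\le j\le3,\ 1\le l\le4).$$

For $\theta>0$, put $b^j=\theta(\hat b^j-\mu\lambda)$ if $j\le3$, and $b^j=0$ otherwise. Let $G$ be the indicator function of the convex hull of $\pm z^1,\dots,\pm z^4$. Then $b^j\in\partial G(z^j)$ for all $j\ge1$.

In accordance with (4.1), put $x^j=\xi^j+b^j$ and $a^j=\xi^{j-1}-\xi^j-b^j$. Define

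$$F(x)=\max_{1\le j\le5,\ \pm}\big\{F_0(\xi^j)+(a^j,\pm x-x^j)\big\}.$$

To have $a^l\in\partial F(x^l)$ for all $l\ge1$, it suffices that

$$F_0(\xi^j)+(a^j,\pm x^l-x^j)\le F_0(\xi^l)\qquad(1\le j,l\le5).$$

For $j=l$ with the plus sign, and for $j,l\ge4$, this is an equality for every $\theta$. In all other cases $\pm\xi^l\ne\xi^j$, so the inequality is strict at $\theta=0$. It therefore holds for a small $\theta>0$, which we fix.

Both functions are even, so the origin with multiplier zero is a saddle point. Starting from $(z^0,\lambda)$, the inner loop produces the points $(x^j,z^j)$, with residuals $b^j-\lambda$. With $\kappa=3\theta\mu$, the next multiplier is

$$\lambda-\rho(1+\kappa/k)\lambda=-\lambda .$$

Also $z^k=-z^0$. By evenness the orbit has period two, and $R(p_n)=\pm\lambda\neq0$. ∎

### 4.2. Arbitrary Weights.

**THEOREM 4.2.** *Let $k\ge1$, and let $w\in\mathbb R^k$ have sum one. There is $\rho_w<2$ with the following property. For every $\rho\in[\rho_w,2]$ there are finite, strongly convex functions $F,G$ on $\mathbb R^9$ for which $\mathcal A_w$ has an orbit of period six with $R(p_n)\ne0$.*

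*Proof.-* Regard $\mathbb C$ as a real plane with $(a,x)=\operatorname{Re}(\bar ax)$. A *mode* consists of a sixth root of unity $s\ne1$, complex numbers $z^j,r^j$, and real numbers $F_j,G_j$, for $1\le j\le k$. We complete it by

$$z^0=z^k/s,\qquad\lambda=\frac{\rho}{s-1}\sum_jw_jr^j,\qquad x^j=z^j+r^j,$$

and define $a^j,b^j$ by the formulas in (4.1). Multiplying all these complex numbers by $s^n$ gives sequences that satisfy Step 3 and $z_{n+1}^0=z_n^k$.

For $m$ modulo $6$, define the slacks

$$\begin{aligned}S_F(j,l,m)&=F_l-F_j-(a^j,s^mx^l-x^j),\\ S_G(j,l,m)&=G_l-G_j-(b^j,s^mz^l-z^j).\end{aligned}$$

Slacks add under orthogonal direct sums of modes. Scaling the vectors by $t$ and the values $F_j,G_j$ by $t^2$ multiplies the slacks by $t^2$. Call the triples $(j,j,0)$ trivial.

For $\rho=2$ we construct a direct sum of five modes whose nontrivial slacks are all positive. Values $F_j,G_j$ that are not specified are zero. Put $\omega=e^{2\pi i/3}$ and $b=(\omega+1)/(\omega-1)=-i/\sqrt3$.

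**The first three modes.** These will give

$$S_G\ge0\ \text{ for all triples},\qquad S_F(j,j,\pm2)>0\ \text{ for all }j.\tag{4.2}$$

Let $J$ be the last index with $w_J>0$, let $\chi=e^{-5\pi i/6}$, and let $t>0$ be small.

*Mode 1.* Take $s=\omega$ and $r^j=1$ for all $j$. Take $z^J=t\chi$, and $z^j=0$ for the other $j\in\{1,\dots,k\}$. Then $b^j=b$. The convex function $g(z)=\max_m(\omega^mb,z)$ is invariant under multiplication by $\omega$, and $b$ is a subgradient of $g$ at $0$ and at $t\chi$. The choice $G_j=g(z^j)$ therefore gives $S_G\ge0$.

Next write

$$\overline{a^j}x^j=\overline{(z^{j-1}-z^j-b)}\,(1+z^j)=-\frac i{\sqrt3}+tc_j+O(t^2),\qquad c=\sum_jw_jc_j .$$

We have $\operatorname{Re}[(1+\bar b)\chi]=-1/\sqrt3$, $\operatorname{Re}\chi=-\sqrt3/2$ and $\operatorname{Re}(\chi/\omega)=0$. With the convention $w_{k+1}=0$, it follows that

$$\operatorname{Re}c=\frac{w_J}{\sqrt3}-\frac{\sqrt3}2w_{J+1}>0 .$$

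*Mode 2.* Since $|b|\ne1$, the real linear map $u\mapsto\bar u+\bar bu$ is invertible. Define $u_j$ by $\bar u_j+\bar bu_j=c_j-c$. Then $\sum_jw_ju_j=0$. Take $s=\omega$, $z^j=0$ and $r^j=1+tu_j$. This gives $b^j=b+tu_j$, $S_G=0$, and

$$\overline{a^j}x^j=-\frac i{\sqrt3}-t(c_j-c)+O(t^2).$$

*Mode 3.* Take $s=-\omega$, $z^j=0$ and $r^j=\nu>0$, where $\sqrt3\,\nu^2=2/\sqrt3-t\operatorname{Im}c$. Then $b^j=i\sqrt3\,\nu$, $S_G=0$, and $\overline{a^j}x^j=i\sqrt3\,\nu^2$.

All three modes have $s^2=\omega^2$. Their direct sum therefore satisfies

$$S_F(j,j,\pm2)=\operatorname{Re}\big[(t\operatorname{Re}c+O(t^2))(1-\omega^{\pm2})\big]=\tfrac32t\operatorname{Re}c+O(t^2).$$

Fix $t$ so small that (4.2) holds.

**The last two modes.**

*Mode 4.* Take $s=-\omega$, $z^j=j$, $G_j=j^2/2$, and $r^j=j-\frac2{s+1}\sum_llw_l$. Then $b^j=j$, and

$$S_G(j,l,m)=\tfrac12|s^ml-j|^2 .$$

This is positive for every nontrivial triple. Add a small multiple of this mode. All nontrivial $S_G$ become positive, and the slacks $S_F(j,j,\pm2)$ remain positive.

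*Mode 5.* This mode is real. Take $s=-1$, $r^j=\frac12(1+2^{-k})$, $z^j=2^{-j}-r^j$ and $F_j=\frac124^{-j}$. Then $b^j=0$ and $a^j=x^j=2^{-j}$. Hence $S_G=0$, and

$$S_F(j,l,m)=\tfrac12\big|(-1)^m2^{-l}-2^{-j}\big|^2 .$$

This is positive unless $j=l$ and $m$ is even, in which case it is zero. Adding a large multiple of this mode makes all remaining nontrivial $S_F$ positive.

**Construction of the functions.** The direct sum lies in $\mathbb C^4\times\mathbb R$. Keep $z^j,r^j,F_j,G_j$ fixed and vary $\rho$. The finitely many nontrivial slacks are continuous in $\rho$, so they remain positive on an interval $[\rho_w,2]$ with $\rho_w<2$.

For such a $\rho$ and a sufficiently small $\eta>0$, put

$$F(x)=\max_{n,j}\big\{F_j+(a_n^j,x-x_n^j)+\eta|x-x_n^j|^2\big\},$$

where $n$ runs modulo $6$. At $x_n^j$ the maximum is attained by the piece with index $(n,j)$. Thus $a_n^j\in\partial F(x_n^j)$. Define $G$ in the same way.

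Both functions are finite and strongly convex, so a saddle point exists. By (4.1), the prescribed periodic sequence is a run of $\mathcal A_w$. Its residuals have a component of modulus one, coming from Mode 1. ∎

Theorem 4.2 proves $\tau(w)<2$. Theorem 4.1 for $k\ge4$, together with Theorem 4.2 for $k\le3$, gives $\tau_k\le2-c_0/k$. This completes the proof of Theorem 1.1.

### 4.3. Monotone Operators.

The relations (4.1) still define an algorithm when $\partial F$ and $\partial G$ are replaced by maximal monotone operators. In that class the threshold stays away from $2$.

**PROPOSITION 4.1.** *Let $2\pi^2/(\pi^2+4)<\rho<2$; the lower bound is about $1.423$. Replace both subdifferentials by multiplication by $i\pi/(2k)$ on $\mathbb C$. For all sufficiently large $k$, the averaged algorithm has unbounded orbits.*

*Proof.-* Put $\vartheta=(1+i\pi/(2k))^{-1}$. A sweep reads

$$z^j=\vartheta^2z^{j-1}+\vartheta(1-\vartheta)\lambda,\qquad x^j-z^j=\frac{i\pi}{2k}z^j-\lambda .$$

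We have $\vartheta^{2k}=-1+\pi^2/(4k)+O(k^{-2})$ and $\frac1k\sum_{j=1}^k\vartheta^{2j}=2/(i\pi)+O(k^{-1})$. One outer iteration therefore acts on $(z,\lambda)$ by the matrix

$$\begin{pmatrix}-1+\frac{\pi^2}{4k}+O(k^{-2})&1+O(k^{-1})\\[2pt]\frac\rho k+O(k^{-2})&1-\rho+O(k^{-1})\end{pmatrix}.$$

It has the eigenvalue

$$-1+\frac1k\Big(\frac{\pi^2}4-\frac\rho{2-\rho}\Big)+O(k^{-2}),$$

whose modulus exceeds one for large $k$. ∎

## 5. Application to State Constrained Control.

We return to the problem of [2]:

$$\min\ \tfrac12|y-z_d|_\Omega^2+\tfrac\alpha2|u-u_d|_\Gamma^2\quad\text{subject to}\quad Ay=f\text{ in }\Omega,\quad y=u\text{ on }\Gamma,\quad\Lambda_1y\in K,\quad u\in U.$$

Here $\Omega$ is a smooth bounded domain with boundary $\Gamma$, and $A$ is the elliptic operator of [2, (1.3)]. The norms are those of $L^2$, and $f,z_d,u_d$ are square integrable. The state space is the Hilbert space

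$$W=\{y\in L^2(\Omega):Ay\in L^2(\Omega),\ y|_\Gamma\in L^2(\Gamma)\}$$

with its graph norm. The map $\Lambda_1$ is linear and continuous from $W$ to a Hilbert space $L$. The sets $K\subset L$ and $U\subset L^2(\Gamma)$ are closed and convex.

We assume that a feasible pair exists, and that either $\alpha>0$, or $\alpha=0$ and $U$ is bounded. Let $(\bar y,\bar u)$ be the unique solution.

Fix $\theta>0$. The problem takes the form $(\mathcal P)$ with $x=y$, $z=(u,\xi)$, $H=L^2(\Omega)\times L^2(\Gamma)\times L$ and

$$F(y)=\tfrac12|y-z_d|_\Omega^2,\qquad G(u,\xi)=\tfrac\alpha2|u-u_d|_\Gamma^2+\iota_U(u)+\iota_K(\xi),$$

$$B_1y=(Ay-f,\ y|_\Gamma,\ \theta\Lambda_1y),\qquad B_2(u,\xi)=(0,u,\theta\xi),$$

where $\iota$ denotes an indicator function. The first half of a sweep is a coercive linear problem in $W$. Writing $\lambda_n=(\lambda_n^\Omega,\lambda_n^\Gamma,\lambda_n^K)$, the second half consists of two projections:

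$$u_n^j=P_U\Big(\frac{\alpha u_d+\lambda_n^\Gamma+\gamma y_n^j|_\Gamma}{\alpha+\gamma}\Big),\qquad\xi_n^j=P_K\Big(\Lambda_1y_n^j+\frac{\lambda_n^K}{\gamma\theta}\Big).$$

**THEOREM 5.1.** *Let $w_j=1/k$ and $0<\rho\le(2-C_0/k)\gamma$. Put*

$$\mathcal E_n=|y_n-\bar y|_\Omega^2+\alpha|u_n-\bar u|_\Gamma^2+|R(p_n)|^2 .$$

*(i) Without any constraint qualification, and for $L$ of any dimension, $\frac1N\sum_{n=1}^N\mathcal E_n\to0$.*

*(ii) If a saddle point exists, then $\sum_n\mathcal E_n<\infty$, and $(\lambda_n)$ converges weakly to a multiplier. If also $\alpha>0$, then $(y_n,u_n)\to(\bar y,\bar u)$ in $W\times L^2(\Gamma)$.*

*Proof.-* Let $p^\circ=(\bar y,(\bar u,\Lambda_1\bar y))$ and $\varphi(b)=\inf\{\Phi(p):R(p)=b\}$. The function $\varphi$ is convex and nonnegative, and $\varphi(0)=\Phi(p^\circ)$.

Any sequence along which $\Phi$ and $R$ are bounded is bounded in $W\times L^2(\Gamma)\times L$. By weak compactness, $\varphi$ is lower semicontinuous. Hence $\varphi(0)=\varphi^{**}(0)$. This means that for every $\delta>0$ there is a $\lambda^\circ$ for which $(p^\circ,\lambda^\circ,\delta)$ is a reference triple.

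For any such triple, $E(p^\circ)=\delta$ and $E\big(\frac12(p+p^\circ)\big)\ge0$. The quadratic terms of the cost therefore give

$$|y-\bar y|_\Omega^2+\alpha|u-\bar u|_\Gamma^2\le4E(p)+4\delta .$$

By (3.7),

$$\sum_{n=1}^N\mathcal E_n\le C'(V_0+N\delta),$$

where $C'$ depends only on $k,\gamma,\rho$. Divide by $N$, let $N\to\infty$ and then let $\delta\to0$. This proves (i).

For (ii), take $\delta=0$ and use Theorem 3.1. When $\alpha>0$, convergence in $W$ follows from $y_n\to\bar y$ in $L^2(\Omega)$, $u_n\to\bar u$ and $R(p_n)\to0$. ∎

**REMARK 5.1.** Algorithm $\mathcal A^{GS}$ of [2] updates the multiplier of the state constraint after every sweep, whereas here it is averaged like the other two. Theorem 5.1 does not cover that mixed schedule. Without a state constraint, the third component can be dropped, and the two algorithms agree for $k_n+1=k$ and $\rho_1=\rho_2=\rho$. The examples of Section 4 show sharpness in the class $(\mathcal P)$; they are not elliptic control problems.

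## 6. Conclusion.

For two-block convex problems with a saddle point, averaging the residuals makes all steps up to $(2-\eta)\gamma$ admissible once the number of sweeps is of order $1/\eta$. This number does not depend on the problem or on its discretization, and its order is optimal for the averaged method. No fixed inner loop with fixed weights makes the whole interval $(0,2\gamma)$ admissible. We have not determined $\tau_k$ for individual values of $k$, nor whether other weights can make the loss smaller than order $1/k$.

## REFERENCES

[1] BECK A.: *On the Convergence of Alternating Minimization for Convex Programming with Applications to Iteratively Reweighted Least Squares and Decomposition Schemes*, SIAM J. Optim., Vol. 25, pp. 185–209, 2015.

[2] BERGOUNIOUX M., KUNISCH K.: *Augmented Lagrangian Techniques for Elliptic State Constrained Optimal Control Problems*, SIAM J. Control Optim., Vol. 35, pp. 1524–1543, 1997.

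[3] CHEN L., LI X., SUN D., TOH K.-C.: *On the Equivalence of Inexact Proximal ALM and ADMM for a Class of Convex Composite Programming*, Math. Program., Vol. 185, pp. 111–161, 2021.

[4] CHEN L., SUN D., TOH K.-C.: *A Note on the Convergence of ADMM for Linearly Constrained Convex Optimization Problems*, Comput. Optim. Appl., Vol. 66, pp. 327–343, 2017.

[5] ECKSTEIN J., BERTSEKAS D.P.: *On the Douglas–Rachford Splitting Method and the Proximal Point Algorithm for Maximal Monotone Operators*, Math. Program., Vol. 55, pp. 293–318, 1992.

[6] ECKSTEIN J., SILVA P.J.S.: *A Practical Relative Error Criterion for Augmented Lagrangians*, Math. Program., Vol. 141, pp. 319–348, 2013.

[7] FORTIN M., GLOWINSKI R.: *Méthodes de Lagrangien Augmenté*, Dunod, Paris, 1982.

[8] GABAY D., MERCIER B.: *A Dual Algorithm for the Solution of Nonlinear Variational Problems via Finite Element Approximation*, Comput. Math. Appl., Vol. 2, pp. 17–40, 1976.

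[9] GLOWINSKI R.: *Numerical Methods for Nonlinear Variational Problems*, Springer, New York, 1984.

[10] GOLDSTEIN T., OSHER S.: *The Split Bregman Method for L1-Regularized Problems*, SIAM J. Imaging Sci., Vol. 2, pp. 323–343, 2009.

[11] GOUJAUD B., TAYLOR A., DIEULEVEUT A.: *Provable Non-Accelerations of the Heavy-Ball Method*, arXiv:2307.11291, 2023.

[12] GU G., YANG J.: *On the Dual Step Length of the Alternating Direction Method of Multipliers*, arXiv:2006.08309, 2020.

[13] GÜLER O.: *On the Convergence of the Proximal Point Algorithm for Convex Minimization*, SIAM J. Control Optim., Vol. 29, pp. 403–419, 1991.

[14] LESSARD L., RECHT B., PACKARD A.: *Analysis and Design of Optimization Algorithms via Integral Quadratic Constraints*, SIAM J. Optim., Vol. 26, pp. 57–95, 2016.

[15] TAO M., YUAN X.: *On Glowinski's Open Question on the Alternating Direction Method of Multipliers*, J. Optim. Theory Appl., Vol. 179, pp. 163–196, 2018.

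[16] TAYLOR A.B., HENDRICKX J.M., GLINEUR F.: *Smooth Strongly Convex Interpolation and Exact Worst-Case Performance of First-Order Methods*, Math. Program., Vol. 161, pp. 307–345, 2017.
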